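# Learning Robust Local Differential Privacy Protocols from Their Own Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Local Differential Privacy (RLDP) protects a sensitive attribute under all distributions in a confidence set. This set is computed from a public dataset in which the attribute is unprotected. We ask whether the released data can take the place of that dataset. In our model $T$ users report in turn, each protocol is chosen from the earlier reports, and with high probability all protocols must be private under the true distribution. For every distribution of full support we determine the optimal order of the total excess distortion. It is $1$, $\sqrt T$ or $T^{2/3}$, according to whether the optimal distortion is locally zero, has a slope, or has a kink. For almost every distribution, private reports give the same rate as the raw records would. This uses one extra output bit. Without that bit the order is $T^{2/3}$ on an open set of distributions for squared error, and on almost every metric instance that needs any noise.

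## I. Introduction

Suppose that each member of a population holds a record $(S,U)$ and wishes to release an accurate version $Y$ of $U$ while hiding the correlated attribute $S$. A release $Z$ is considered private if, for all $z,s_1,s_2$,

$$\mathbb P(Z=z\mid S=s_1)\le e^{\varepsilon}\,\mathbb P(Z=z\mid S=s_2).\tag{1}$$

Whether (1) holds depends on the unknown distribution of $(S,U)$. Goseling and Lopuhaä-Zwakenberg [1] therefore impose it on a whole confidence set, and show how to minimize distortion under this constraint. Their confidence set comes from a public sample of pairs $(s_i,u_i)$. So before anyone's attribute can be protected, other people must have published theirs.

In this paper we ask what it costs to build the confidence set from the private releases themselves. The difficulty is that checking (1) requires knowing how $Z$ depends on $S$, which is what the protocol is designed to hide. We measure the cost by the *regret*: the total distortion of $T$ users in excess of the optimum for a known distribution. We prove the following.

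1. Let each report carry one bit besides $Y$, with (1) imposed on the pair. A single strategy then attains the optimal order of regret at every distribution of full support. This order is $1$, $\sqrt T$ or $T^{2/3}$, and its dependence on the confidence level is also sharp.
2. The order $T^{2/3}$ occurs exactly where the optimal distortion is not differentiable in $P_{U|S}$. Everywhere else, even the raw records of all earlier users would not improve the order.
3. If only $Y$ is released, the order is $T^{2/3}$ on a set of positive measure.

The last point bears on the question, raised in [1], of allowing outputs outside the alphabet of $U$. An extra bit is useless for a fixed confidence set, but it changes the exponent once the set has to be learned.

Earlier work on estimated distributions [1]–[4] assumes raw samples. Without them, [2] imposes (1) for all distributions, which gives linear regret. Mechanisms for ordinary local differential privacy have been tuned from private reports [5], but there a wrong estimate cannot break privacy. The closest sequential model is that of Zu, Iyer and Xu [6]. They learn a prior while keeping a signalling scheme persuasive, with regret $O(\sqrt{T\log T})$, and their learner sees the raw states. For safe linear bandits, $\tilde O(\sqrt T)$ regret is known when constraint values are observed [7]. Without such observations, [8] obtains $\tilde O(T^{2/3})$ when the constraint is active. The exponents $1/2$ and $2/3$ also appear in the minimax classification of partial monitoring games [9]. Our bounds instead hold at each individual distribution.

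Our strategy is pessimistic about constraints and optimistic about costs, as in [7], [8]. The extra bit is constructed with the splitting lemma of Aumann and Maschler [10]. In its ideal form it is independent of $S$, as in work on perfect privacy [11]. The lower bounds use the standard change of measure for adaptive experiments [12]. The new ingredient is the link with the optimal distortion: where it is affine such a bit costs nothing, and where it has a kink no near-optimal protocol can efficiently verify its own privacy.

Section II defines the model and Section III describes the optimal distortion. Section IV states the results, Section V works out an example, and Section VI lists what remains open. All proofs are in the appendices.

## II. Model

Let $\mathcal S$ and $\mathcal U$ be finite sets with at least two elements each. Put $k=|\mathcal U|$ and $\mathcal X=\mathcal S\times\mathcal U$. Fix $\varepsilon>0$ and a distortion $d:\mathcal U^2\to[0,1]$ that vanishes exactly on the diagonal, such as rescaled squared error on $\mathcal U\subset\mathbb R$.

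We write a distribution of $X=(S,U)$ as $P=(\pi,p)$, where $\pi_s=\mathbb P(S=s)>0$ and $p_{s,u}=\mathbb P(U=u\mid S=s)$. Thus $P_{s,u}=\pi_sp_{s,u}$, and $p$ lies in the product of simplices $\mathcal C=\mathcal P_{\mathcal U}^{\mathcal S}\subset\mathbb R^{\mathcal X}$. The maximum norm is $\|\cdot\|$ and the entrywise product is $\circ$.

A *protocol* $Q$ is a channel from $X$ to $Z=(Y,W)$, where $Y\in\mathcal U$ and the *tag* $W$ lies in a finite set. It is *untagged* if $Z=Y$, as in [1]. We write $Q_z=(Q_{z|x})_{x\in\mathcal X}$. Condition (1) does not involve $\pi$, and when it holds we call $Q$ *private at $p$*. Following [1], [2], $Q$ is $(\varepsilon,\mathcal F)$-RLDP if it is private under every distribution in $\mathcal F$. Define

$$D_\pi(Q,p)=\mathbb E\,d(U,Y),\qquad D_\pi(p)=\min_{Q\text{ private at }p}D_\pi(Q,p),$$

$$\Delta_\pi(Q,p)=D_\pi(Q,p)-D_\pi(p).$$

Dropping the tag preserves privacy and distortion. Hence $D_\pi(p)$ is the value of the nonrobust problem NUNP of [1] at the true distribution.

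Users $t=1,\dots,T$ hold independent records with law $P$. A *strategy* chooses the protocol $Q^t$ of user $t$ from $Z_1,\dots,Z_{t-1}$ and an independent public seed.

**Definition 1.** A strategy is *$\alpha$-safe* if, for every $P$, with probability at least $1-\alpha$ all of $Q^1,\dots,Q^T$ are private at $p$. Its *regret* is $R_T=\sum_t\Delta_\pi(Q^t,p)$.

Later reports depend on $S_t$ only through $Z_t$. So on the event in Definition 1, the entire transcript changes the odds on any $S_t$ by a factor of at most $e^\varepsilon$.

Throughout we assume $\alpha\le1/10$ and $\lambda:=\log(1/\alpha)\le T$. A regret $R$ is *unavoidable at $P$* if every $\alpha$-safe strategy has $R_T\ge R$ with probability at least $1/2$ under $P$. For $\tau\in[0,1]$ put

$$\Phi(\tau)=\min\left\{T^{2/3}\lambda^{1/3},\ \sqrt{T\lambda/\tau}\right\},$$

so that $\Phi(0)=T^{2/3}\lambda^{1/3}$ and $\Phi(1)=\sqrt{T\lambda}$. Constants $c,C>0$ may change from line to line. They may always depend on $\mathcal S,\mathcal U,d,\varepsilon$, and never depend on $T$ or $\alpha$.

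## III. The optimal distortion

Let $\ell_y(s,u)=\pi_sd(u,y)$. Linear programming duality gives the following.

**Lemma 1.** For every $\pi$ there is a finite set $\Psi\subset\mathbb R^{\mathcal X}$ such that

$$D_\pi(p)=\max_{\psi\in\Psi}\langle\psi,p\rangle\qquad\text{for all }p\in\mathcal C.\tag{2}$$

Moreover, for all $\psi\in\Psi$, all $Q$ private at $p$, and all outputs $z=(y,w)$,

$$\langle\ell_y-\psi,\ p\circ Q_z\rangle\ge0.\tag{3}$$

Thus $D_\pi$ is convex and piecewise affine. The full-dimensional polytopes among the sets $\{p\in\mathcal C:D_\pi(p)=\langle\psi,p\rangle\}$ cover $\mathcal C$, and we call them *cells*. Let $\sigma(P)\in[0,1/2]$ be the largest radius of a ball around $p$ that lies in one cell. Balls and derivatives are taken within the affine hull of $\mathcal C$.

**Definition 2.** A distribution $P$ of full support is

- *flat* if $D_\pi$ vanishes near $p$;
- *sloped* if $D_\pi$ is differentiable at $p$ and $D_\pi(p)>0$;
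- a *kink* if $D_\pi$ is not differentiable at $p$.

Exactly one case applies, and the kinks are the case $\sigma(P)=0$. For each $\pi$ they lie in finitely many hyperplanes. The flat case is the one in which $Y=U$ satisfies (1) strictly.

We also need two stability properties. The second shows that a rough estimate of $\pi$ is enough.

**Lemma 2.** (a) Both $D_\pi(Q,p)$ and $D_\pi(p)$ are Lipschitz in $p$ with constant $k/2$.

(b) For every $\pi$ there is an $\eta>0$ such that $\Delta_\pi(Q,p)\le2\Delta_{\pi'}(Q,p)$ whenever $\|\pi'-\pi\|\le\eta$, $p\in\mathcal C$, and $Q$ is private at $p$.

## IV. Sharp bounds on the regret

### A. Protocols with a tag

**Theorem 1.** For $P$ of full support let

$$\rho(P)=\begin{cases}\lambda,&P\text{ flat},\\ \sqrt{T\lambda},&P\text{ sloped},\\ T^{2/3}\lambda^{1/3},&P\text{ a kink}.\end{cases}$$

The following hold with constants depending on $P$.

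(a) The strategy of Section IV-B, which uses one-bit tags and does not know $P$, is $\alpha$-safe. It has $R_T\le C\rho(P)$ with probability at least $1-\alpha$.

(b) A regret of $c\rho(P)$ is unavoidable at $P$, whatever the size of the tags. For flat and sloped $P$ this remains true if the strategy also sees the raw records of all earlier users.

The next result describes the transition between the two larger orders.

**Theorem 2.** Fix $\pi$.

(a) There is a $C$ such that, for all $p\in\mathcal C$, the same strategy has $R_T\le C\Phi(\sigma(P))$ with probability at least $1-\alpha$.

(b) For each $p_0>0$ there is a $c$ such that $c\Phi(D_\pi(p))$ is unavoidable whenever $\min_xp_x\ge p_0$ and $D_\pi(p)>0$.

Section V gives a family on which these two bounds match uniformly.

### B. The strategy

Suppose that a user first draws a tag that is independent of $S$, and then applies the optimal protocol for the conditional distribution $p^W$ given that tag. The pair $(Y,W)$ is private, and its excess distortion is $\mathbb E\,D_\pi(p^W)-D_\pi(p)$. This vanishes if all the $p^w$ lie in one cell. Since $p$ is unknown, we search for such a protocol by robust optimization.

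Put $\gamma=(e^\varepsilon+1)/(e^\varepsilon-1)$ and $K=6k^2\gamma$. Let $\hat p\in[0,1]^{\mathcal X}$ and $\delta\in(0,1]$. Let $\mathcal F\subset\mathcal P_{\mathcal S}\times\mathcal C$ be a compact set of pairs $(\pi',p')$ with $\|p'-\hat p\|\le\delta$. For $x=(s,u)$ define

$$v_x(s',u')=\mathbf 1\{s'=s\}\left(\mathbf 1\{u'=u\}-\hat p_x\right).$$

Its mean is $\pi_s(p_x-\hat p_x)$, so it measures the error of $\hat p_x$. A *probe* for $x$ is a solution of the following problem, in which $Q$ has a tag $W\in\{-1,0,1\}$:

$$\begin{aligned}\text{maximize }\ &\kappa^2/\beta\quad\text{over }Q,\ \ \beta\in[\delta,1],\ \ \kappa\in[0,\beta]\\ \text{subject to }\ &Q\text{ is }(\varepsilon,\mathcal F)\text{-RLDP},\\ &\Delta_{\pi'}(Q,p')\le2K\delta\ \text{ for some }(\pi',p')\in\mathcal F,\\ &\mathbb E[W\mid X=x']=\kappa v_x(x')\ \text{ for all }x'\in\mathcal X,\\ &\mathbb P(W\ne0)\le\beta\ \text{ under all of }\mathcal F.\end{aligned}\tag{4}$$

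**Lemma 3.** If $P\in\mathcal F$, then the value of (4) is at least $c(\sigma(P)+\delta)$, where $c$ depends on $P$ only through $\pi$.

The strategy starts with uniform $\hat p^1$ and $\delta_1=1$. It runs phases $j=1,2,\dots$ until no users remain. With $\eta_j=2^{-j/3}$, phase $j$ has three steps.

*Step 1.* For each $s$, a group of $\lceil\gamma^2\eta_j^{-2}\log(2^{j+2}|\mathcal S|/\alpha)\rceil$ users send a constant $Y$. Their tag is $\mathbf 1\{S=s\}$, passed through $\varepsilon$-randomized response [13]. Let $\hat\pi^j_s$ be the unbiased estimate of $\pi_s$, clipped to $[\eta_j,1]$, and let

$$\mathcal F_j=\left\{(\pi',p'):\|\pi'-\hat\pi^j\|\le\eta_j,\ \|p'-\hat p^j\|\le\delta_j\right\}.$$

*Step 2.* If $Y=U$ is $(\varepsilon,\mathcal F_j)$-RLDP, all remaining users release $U$.

*Step 3.* Otherwise compute a probe for each $x$ from $(\mathcal F_j,\hat p^j,\delta_j)$. Let $I_j\le1$ be the smallest of the optimal values. If a problem is infeasible or $I_j=0$, all remaining users send a constant. If not, put

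$$m_j=\frac{4^j}{I_j},\qquad\omega_j=\min\left\{1,\frac{\lambda m_j}{T}\right\},\qquad\alpha_j=\frac\alpha4\left(2^{-j}+\omega_j\right),\qquad N_j=\left\lceil12m_j\log\frac{4|\mathcal X|}{\alpha_j}\right\rceil.$$

For each $x=(s,u)$, let $N_j$ users run its probe and release $(Y,\mathbf 1\{W=1\})$. Let another $N_j$ users run it and release $(Y,\mathbf 1\{W=-1\})$. Let $\hat\mu_x$ be the difference of the two tag frequencies, divided by $\kappa$. Define $\hat p^{j+1}_x$ by clipping $\hat p^j_x+\hat\mu_x/\hat\pi^j_s$ to $[0,1]$, and set

$$\delta_{j+1}=\min\left\{1,\ \frac{2^{-j}+\eta_j\delta_j}{\min_s\hat\pi^j_s}\right\}.\tag{5}$$

### C. Protocols without a tag

Call $P$ *rigid* if it satisfies three conditions:

- it has full support and $D_\pi(p)>0$;
- the optimal untagged protocol $Q^*$ is unique;
- $Q^*_{y|s,y}>0$ for every $s$ and every output $y$ that $Q^*$ uses.

Such distributions are common.

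**Lemma 4.** (a) If $d$ is a metric, the third condition follows from the first two. If $p$ has full support and $Y=U$ is not private at $p$, then $(\pi,p)$ is rigid for almost every choice of $\pi$ and of the metric $d$.

(b) For squared error on any $\mathcal U\subset\mathbb R$ and any $\pi$, the pair $(\pi,p)$ is rigid for a nonempty open set of $p$.

**Theorem 3.** Consider only strategies that use untagged protocols, and let constants depend on $P$.

(a) There is an $\alpha$-safe strategy that, with probability at least $1-\alpha$, has $R_T\le C\lambda$ at flat $P$ and $R_T\le CT^{2/3}\lambda^{1/3}$ at all $P$. The second constant depends on $P$ only through $\pi$.

(b) At every rigid $P$, a regret of $cT^{2/3}\lambda^{1/3}$ is unavoidable.

The separation persists for a randomly drawn instance.

**Corollary 1.** Take squared error, fix $\pi$, and draw $p$ uniformly from $\mathcal C$. Over $\alpha$-safe strategies, the least possible average of the upper median of $R_T$ has order $\sqrt{T\lambda}$ with one-bit tags, and order $T^{2/3}\lambda^{1/3}$ without tags.

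## V. Example

Let $\mathcal S=\mathcal U=\{0,1\}$, $\pi=(\frac12,\frac12)$, $e^\varepsilon=2$ and $d(u,y)=(u-y)^2$. The private pairs $(\mathbb P(Y=1\mid S=0),\mathbb P(Y=1\mid S=1))$ form the parallelogram with vertices $(0,0)$, $(\frac13,\frac23)$, $(1,1)$ and $(\frac23,\frac13)$. The quantity $2D_\pi(p)$ is the $\ell_1$-distance from $(p_{0,1},p_{1,1})$ to this parallelogram. For $p_{0,1}=\frac1{10}$ and $p_{1,1}=b\in[\frac1{10},1)$ this gives

$$2D_\pi(p)=\max\left\{0,\ \tfrac b2-\tfrac1{10},\ b-\tfrac{13}{30}\right\}.$$

No side has slope $\pm1$, so the nearest point and the optimal protocol are unique. Since $d$ is a metric on $\{0,1\}$, every $b>\frac15$ is rigid. Theorems 1 and 3 give the following optimal orders for fixed $\alpha$.

| | $b<\frac15$ | $b=\frac15$ | $\frac15<b<\frac23$ | $b=\frac23$ | $b>\frac23$ |
|---|---|---|---|---|---|
| One-bit tag | $1$ | $T^{2/3}$ | $\sqrt T$ | $T^{2/3}$ | $\sqrt T$ |
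| No tag | $1$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

The point $b=\frac15$ is among the hardest, although it needs no noise when $P$ is known. There the truthful output $Y=1$ has likelihood ratio exactly $2$. Any private tag attached to it must therefore have the same law for the records $(0,1)$ and $(1,1)$. Moving probability between these two records is then invisible, and in one direction it breaks privacy.

For $b=\frac15+\xi$ with $0<\xi\le\frac1{10}$ one has $\sigma(P)=\xi/3$ and $D_\pi(p)=\xi/4$. By Theorem 2 the optimal regret with tags has order $\Phi(\xi)$, uniformly in $\xi$.

## VI. Discussion

For almost every distribution, one extra bit per report removes the need for public data, with the same order of regret as if all earlier records were published. The exceptions are exactly the kinks of the nonrobust optimal value.

Our constants depend on the geometry of the cells, and we have not bounded their growth in $|\mathcal S|$ and $|\mathcal U|$. Problem (4) is finite-dimensional but not convex as stated, so we make no claim about running time.

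For untagged protocols we have determined the order at flat distributions, at kinks and at rigid distributions. Sloped distributions that are not rigid remain open in that model.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Consider the polyhedral cone

$$\mathcal K=\Big\{f\in\mathbb R_{\ge0}^{\mathcal X}:\ \sum_uf_{s_1,u}\le e^\varepsilon\sum_uf_{s_2,u}\ \text{ for all }s_1,s_2\Big\}.$$

A protocol is private at $p$ if and only if $p\circ Q_z\in\mathcal K$ for all $z$. Therefore

$$D_\pi(p)=\min\Big\{\sum_y\langle\ell_y,f_y\rangle:\ f_y\in\mathcal K,\ \sum_yf_y=p\Big\}.$$

This program is bounded, and a constant output shows that it is feasible. Its dual maximizes $\langle\psi,p\rangle$ over all $\psi$ with $\langle\ell_y-\psi,f\rangle\ge0$ for all $y$ and all $f\in\mathcal K$. These $\psi$ form a polyhedron that does not depend on $p$. Write it as the convex hull of a finite set $\Psi$ plus a cone. A finite maximum is attained in $\Psi$, which gives (2) and (3). ∎

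*Proof of Lemma 2.* (a) For each $s$, the total variation distance between $p_{s,\cdot}$ and $p'_{s,\cdot}$ is at most $\frac k2\|p-p'\|$. This gives the claim for fixed $Q$. For the optimal value, let a user convert $U$ into $U'\sim p'_{S,\cdot}$ by a maximal coupling and then apply an optimal protocol for $p'$. The result is private at $p$, and $d(U,Y)\le d(U',Y)+\mathbf 1\{U\ne U'\}$.

(b) We may drop the tag. For a cell $\Gamma$ of $D_\pi$, the families $(f_y)\in\mathcal K^{\mathcal U}$ with $\sum_yf_y\in\Gamma$ form a polytope. Regard $\Delta_{\pi'}$ as a function of $(f_y)=(p\circ Q_y)$ on this polytope. It is nonnegative and continuous in $\pi'$. It is concave in $(f_y)$ by (2), and affine when $\pi'=\pi$.

So $2\Delta_{\pi'}-\Delta_\pi$ is concave, and it suffices to check its sign at the vertices. At a vertex with $\Delta_\pi=0$ it is nonnegative. At any other vertex it is positive for $\pi'$ near $\pi$. There are finitely many cells and vertices. ∎

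## Appendix B. Upper bounds

In this appendix constants may depend on $\pi$, and $\sigma=\sigma(P)$.

*Proof of Lemma 3.* Write $v=v_x$, and let $v^*$ be defined like $v$ with $p$ in place of $\hat p$. Then $\|v\|\le1$ and $\|v-v^*\|\le\delta$.

For $\zeta:\mathcal X\to[-1,1]$, let $Q^\zeta$ output a uniform $Y$ and, independently of it, a tag with

$$\mathbb P(W=0\mid X)=\tfrac13,\qquad\mathbb P(W=\pm1\mid X)=\tfrac13\left(1\pm\zeta(X)\right).$$

If $K\delta>1/2$, take $\zeta=v/\gamma$. Any two entries of $Q^\zeta$ have ratio at most $(\gamma+1)/(\gamma-1)=e^\varepsilon$. So $Q^\zeta$ is feasible with $\kappa=2/(3\gamma)$ and $\beta=1$, which suffices. From now on assume $\theta:=K\delta\le1/2$.

*A tag that costs nothing.* Choose $r\in(0,\frac12]$ such that every cell contains a ball of radius $r$, and put $b=\sigma/2$. We construct a protocol $Q^\circ$ that is private at $p$ and satisfies

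$$\Delta_\pi(Q^\circ,p)=0,\qquad\mathbb E[W\mid X]=br\,v^*(X),\qquad\mathbb P(W\ne0\mid S)=b.\tag{6}$$

If $\sigma=0$, take an optimal protocol with $W=0$. Otherwise $p$ has full support. Let $\Gamma$ be the cell containing the ball of radius $\sigma$ around $p$, and let $q$ be the centre of a ball of radius $r$ in $\Gamma$. Set

$$p^{(\pm1)}=q\pm r\,p\circ v^*,\qquad p^{(0)}=p+\frac b{1-b}(p-q).$$

The vector $p\circ v^*$ has norm at most $1$ and sums to zero over $u$ for each $s$. Also $b/(1-b)\le\sigma$. Hence all three points lie in $\Gamma$. With $b_{\pm1}=b/2$ and $b_0=1-b$ we have $\sum_wb_wp^{(w)}=p$.

Given $X=x'$, draw $W=w$ with probability $b_wp^{(w)}_{x'}/p_{x'}$. Then $W$ is independent of $S$, and given $W=w$ the record has law $(\pi,p^{(w)})$. Produce $Y$ by an optimal protocol for this law.

The probability of $(y,w)$ given $s$ is $b_w$ times the corresponding probability for that protocol, so (1) holds. The distortion is $\sum_wb_wD_\pi(p^{(w)})=D_\pi(p)$, because $D_\pi$ is affine on $\Gamma$. The other two identities in (6) follow from the definition of $W$.

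*Making it robust.* Put $\kappa=(1-\theta)br+\delta$ and

$$\zeta=\frac3{2\theta}\Big((1-\theta)br(v-v^*)+\delta v\Big),\qquad Q=(1-\theta)Q^\circ+\theta Q^\zeta.$$

Then $\|\zeta\|\le3/K$. Under $Q$ we have $\mathbb E[W\mid X]=\kappa v(X)$ and $\Delta_\pi(Q,p)\le\theta$.

Let $(\pi',p')\in\mathcal F$. Since $\|p'-p\|\le2\delta$, replacing $p$ by $p'$ changes the probability of any output event given $s$ by at most $k\delta$. So under $p'$ the difference $\mathbb P(z\mid s_1)-e^\varepsilon\mathbb P(z\mid s_2)$ is at most $(1+e^\varepsilon)k\delta$ for $Q^\circ$. For $Q^\zeta$ it is at most

$$\frac{(1+3/K)-e^\varepsilon(1-3/K)}{3k}\le-\frac{e^\varepsilon-1}{6k}.$$

As $\theta(e^\varepsilon-1)/(6k)=(1+e^\varepsilon)k\delta$, the mixture $Q$ is private at $p'$.

Under $p'$ we also have $\mathbb P(W\ne0\mid S)\le b+k\delta+\theta$. Thus $Q$ is feasible with $\beta=\min\{1,b+2K\delta\}$. Finally $\kappa\ge r(\sigma+\delta)/4$ and $\beta\le2K(\sigma+\delta)$, so $\kappa^2/\beta\ge r^2(\sigma+\delta)/(32K)$. ∎

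*Proof of Theorems 1(a) and 2(a).* Let $E$ be the event that every completed Step 1 gives $\|\hat\pi^j-\pi\|\le\eta_j$, and that every completed Step 3 gives

$$|\hat\mu_x-\pi_s(p_x-\hat p^j_x)|\le2^{-j}\quad\text{for all }x=(s,u).\tag{7}$$

*Safety.* Suppose these bounds hold in phase $j$ and $\|\hat p^j-p\|\le\delta_j$. Then

$$\left|\hat p^j_x+\frac{\hat\mu_x}{\hat\pi^j_s}-p_x\right|\le\frac{2^{-j}+\eta_j\delta_j}{\hat\pi^j_s},$$

so $\|\hat p^{j+1}-p\|\le\delta_{j+1}$. By induction $P\in\mathcal F_j$ until the first failure. On $E$ all protocols are therefore private, since reducing $W$ to one bit preserves (1).

By Hoeffding's inequality, Step 1 of phase $j$ fails with probability at most $\alpha2^{-j-1}$. Clipping does not destroy the error bound $\eta_j$. These probabilities sum to $\alpha/2$.

Now condition on the history before Step 3, and suppose that nothing has failed. Each of the $2|\mathcal X|$ frequencies averages $N_j$ independent Bernoulli variables of mean at most $\beta$. Since $\kappa\le\beta$, Bernstein's inequality bounds the probability of a deviation above $\kappa2^{-j-1}$ by

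$$2\exp\left(-\frac{N_j\kappa^24^{-j}}{12\beta}\right)\le\frac{\alpha_j}{2|\mathcal X|}.$$

So (7) fails with conditional probability at most $\alpha_j$. The same history determines whether enough users remain to complete the step. As $N_j\ge\lambda m_j$, the $\omega_j$ of the completed steps sum to at most $1$, and their $\alpha_j$ sum to at most $\alpha/2$. Hence $\mathbb P(E)\ge1-\alpha$.

*Regret per user.* Work on $E$. Once $\eta_j\le\min_s\pi_s/8$, equation (5) gives $\delta_{j+1}\le C2^{-j}+\delta_j/4$. It follows that $2^{-j}\le\delta_j\le C2^{-j}$ for all $j$. By Lemma 3,

$$m_j\le\frac{C4^j}{\sigma+2^{-j}}.\tag{8}$$

A probe $Q$ of phase $j$ has $\Delta_{\pi'}(Q,p')\le2K\delta_j$ for some $(\pi',p')\in\mathcal F_j$. By Lemma 2(a), $\Delta_{\pi'}(Q,p)\le2(K+k)\delta_j$. Since $\|\pi'-\pi\|\le2\eta_j$, Lemma 2(b) gives

$$\Delta_\pi(Q,p)\le C2^{-j}\tag{9}$$

for all $j$ beyond a threshold depending on $\pi$. For smaller $j$, (9) follows from $\Delta_\pi\le1$.

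*Summation.* Step 3 involves at most $CT\omega_j^{3/4}$ users. This is trivial if $\omega_j=1$, and otherwise it follows from $N_j\le CT\omega_j(1+\log(1/\omega_j))$.

Let $\delta_*=\Phi(\sigma)/T$, so that $\lambda/T\le\delta_*^2(\sigma+\delta_*)$. If $2^{-j}\ge\delta_*$, then (8) gives $\omega_j\le C(2^j\delta_*)^2$. By (9), Step 3 of such a phase contributes at most $CT\delta_*(2^j\delta_*)^{1/2}$ to the regret. These terms sum to at most $CT\delta_*$. In all later phases a probe costs at most $C\delta_*$ per user, which adds at most $CT\delta_*$.

Step 1 involves at most $C\lambda2^j$ users, and phase $j$ begins only if $\lambda4^{j-1}\le T$. These steps contribute at most $C\sqrt{T\lambda}\le C\Phi(\sigma)$ in total. Step 2 contributes nothing. This proves Theorem 2(a), and with it Theorem 1(a) for sloped $P$ and for kinks.

If $P$ is flat, then $Y=U$ is private on the ball of radius $\sigma>0$ around $p$. So Step 2 applies as soon as $2\delta_j\le\sigma$. The number of phases up to that point is bounded in terms of $P$. By (8) and $\alpha_j\ge\alpha2^{-j-2}$, these phases involve $O(\lambda)$ users before the switch. ∎

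## Appendix C. Lower bounds

Fix $P$ of full support and write $\Delta(Q)=\Delta_\pi(Q,p)$. Let $\mathrm{kl}$ be the binary Kullback–Leibler divergence, and put

$$c_0=\inf_{0<\alpha\le1/10}\frac{\mathrm{kl}(1/5,\alpha)}{\log(1/\alpha)}>0.$$

By the data processing inequality, for any event $B$,

$$\mathbb P'(B)\le\alpha\ \text{ and }\ \mathrm{KL}(\mathbb P\|\mathbb P')\le c_0\lambda\quad\Longrightarrow\quad\mathbb P(B)\le\tfrac15.\tag{10}$$

**Lemma 5.** Let $h\in\mathbb R^{\mathcal X}$ satisfy $\sum_xh_x=0$ and $|h_x|\le MP_x$. Let $p^\delta$ denote the conditional distributions of $P+\delta h$. Suppose there are $A,a,\delta_0>0$ and $\tau\in[0,1]$ such that every allowed protocol $Q$ that is private at $p$ satisfies:

(i) $\sum_z|\langle h,Q_z\rangle|\le A(\Delta(Q)+\tau)$;

(ii) if $0<\delta\le\delta_0$ and $Q$ is also private at $p^\delta$ and $p^{-\delta}$, then $\Delta(Q)\ge a\delta$.

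Then $c\Phi(\tau)$ is unavoidable for strategies using allowed protocols, where $c$ depends only on $M,A,a,\delta_0$. Under (ii) alone, $c\Phi(1)$ is unavoidable even if the raw records of earlier users are seen.

*Proof.* Let $\delta=c_1\Phi(\tau)/T$, with $c_1\le\min\{1,\delta_0,1/(2M)\}$ to be chosen, and let $R=a\delta T$. Stop the process before the first user $t$ for whom $Q^t$ is not private at $p$ or $\sum_{i\le t}\Delta(Q^i)\ge R$. This decision depends only on the past.

We have $\langle P\pm\delta h,Q_z\rangle\ge\frac12\langle P,Q_z\rangle\ge|\langle h,Q_z\rangle|/(2M)$. Since $\mathrm{KL}\le\chi^2$, the divergence between the laws of one report under $P$ and under $P\pm\delta h$ is at most

$$\sum_z\frac{\delta^2\langle h,Q_z\rangle^2}{\langle P\pm\delta h,Q_z\rangle}\le2MA\delta^2(\Delta(Q)+\tau).$$

By the chain rule, the divergence between the stopped transcripts is at most

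$$2MA\delta^2(R+\tau T)\le2MA(a+1)c_1^2\lambda.$$

Choose $c_1$ so that this is at most $c_0\lambda$.

Let $B^\pm$ be the event that the process is never stopped and some $Q^t$ is not private at $p^{\pm\delta}$. By safety it has probability at most $\alpha$ under $P\pm\delta h$. By (10) it has probability at most $1/5$ under $P$.

If the process is never stopped, then $R_T<a\delta T$, so (ii) forces $B^+$ or $B^-$. Hence, with probability at least $1-\frac25-\alpha\ge\frac12$, the process is stopped although all $T$ protocols of the unstopped strategy are private at $p$. On that event $R_T\ge R$.

If raw records are seen, each user contributes a divergence of at most $2M^2\delta^2$. The same argument then applies with $\tau=1$. ∎

We will use directions $h=p\circ\phi$ with $\langle\phi,p\rangle=0$. Writing $\bar\phi_s=\sum_up_{s,u}\phi_{s,u}$, we have

$$p^\delta_{s,u}=p_{s,u}\frac{\pi_s+\delta\phi_{s,u}}{\pi_s+\delta\bar\phi_s}=p_{s,u}+\delta g_{s,u}+O(\delta^2),\qquad g_{s,u}=\frac{p_{s,u}(\phi_{s,u}-\bar\phi_s)}{\pi_s}.\tag{11}$$

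If $\psi-\phi$ is a function of $s$ alone, then

$$\langle\psi,g\rangle=V(\psi):=\sum_s\frac{\operatorname{Var}(\psi(X)\mid S=s)}{\pi_s}.\tag{12}$$

This is positive unless $\psi$ is itself a function of $s$ alone.

*Proof of Theorem 1(b).* We treat the three cases in turn.

*Kinks.* By (2) there are two maximizers $\psi_1,\psi_2\in\Psi$ at $p$ whose difference $\phi=\psi_1-\psi_2$ is not a function of $s$ alone. Note that $\langle\phi,p\rangle=0$, and take $h=p\circ\phi$. If $Q$ is private at $p$, then (3) gives

$$\sum_z|\langle h,Q_z\rangle|\le\sum_{i=1}^2\sum_{z=(y,w)}\langle\ell_y-\psi_i,\ p\circ Q_z\rangle=2\Delta(Q).$$

So (i) holds with $\tau=0$.

Suppose $Q$ is also private at $p^{\pm\delta}$. Privacy does not depend on the law of $S$, so (2) applies with the original $\pi$:

$$D_\pi(Q,p^\delta)+D_\pi(Q,p^{-\delta})\ge\langle\psi_1,p^\delta\rangle+\langle\psi_2,p^{-\delta}\rangle.$$

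By (11), the left side is $2D_\pi(Q,p)+O(\delta^2)$, uniformly in $Q$. By (12), the right side is $2D_\pi(p)+\delta V(\phi)+O(\delta^2)$. Since $V(\phi)>0$, (ii) holds, and Lemma 5 applies.

*Sloped distributions.* We use only that $D_\pi(p)>0$. Let $\bar p_{s,u}=1/k$ and $h_{s,u}=\pi_s(p_{s,u}-1/k)$, so that $p^\delta=(1+\delta)p-\delta\bar p$. Since $D_\pi(\bar p)=0$, convexity gives $D_\pi(p^\delta)\ge(1+\delta)D_\pi(p)$ for small $\delta>0$. If $Q$ is private at $p$ and at $p^\delta$, then

$$(1+\delta)D_\pi(Q,p)-\delta D_\pi(Q,\bar p)\ge(1+\delta)D_\pi(p).$$

Also $D_\pi(Q,\bar p)\ge D_\pi(Q,p)/k\ge D_\pi(p)/k$. For $\delta\le1$ this yields

$$\Delta(Q)\ge\frac{\delta D_\pi(p)}{2k}.\tag{13}$$

This is (ii), and the last part of Lemma 5 applies.

*Flat distributions.* Fix $P'=(\pi,p')$ of full support with $D_\pi(p')>0$. Any $Q$ that is private at $p'$ has $\Delta(Q)\ge D_\pi(p')\min_xp_x$. Let $n=\lceil c_2\lambda\rceil\le T$, where $c_2=\min\{1,c_0/\mathrm{KL}(P\|P')\}$.

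The protocols $Q^1,\dots,Q^n$ depend on at most $n-1$ records. By (10), with probability at least $4/5$ under $P$ they are all private at $p'$. All terms of $R_T$ are nonnegative, because $D_\pi(p)=0$. So $R_T\ge c\lambda$ on this event. ∎

*Proof of Theorem 2(b).* Here constants depend on $\pi$ and $p_0$, but not on $p$. Put $\tau=D_\pi(p)$ and let $\psi\in\Psi$ be a maximizer at $p$. It is not a function of $s$ alone, since otherwise $\tau=\langle\psi,\bar p\rangle\le D_\pi(\bar p)=0$. As $\Psi$ is finite, $V(\psi)\ge V_0$ for a constant $V_0>0$.

Take $\phi_{s,u}=\psi_{s,u}-\tau\pi_s$, so that $h=p\circ\psi-\tau P$. For $Q$ private at $p$, (3) gives

$$|\langle\psi,p\circ Q_z\rangle|\le\langle\ell_y-\psi,p\circ Q_z\rangle+\langle\ell_y,p\circ Q_z\rangle.$$

The right side sums over $z$ to $2\Delta(Q)+\tau$. So (i) holds with $A=2$.

For small $\delta$, (11) gives $p^\delta\le(1+C\delta)p$ entrywise. If $Q$ is private at $p^\delta$, then

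$$(1+C\delta)(\tau+\Delta(Q))\ge D_\pi(Q,p^\delta)\ge\langle\psi,p^\delta\rangle\ge\tau+\delta V_0-C\delta^2.$$

For $\tau\le V_0/(4C)$ this gives (ii) with uniform constants, and Lemma 5 applies. For larger $\tau$, (13) gives a uniform lower bound $c\Phi(1)$, and $\Phi(\tau)\le\Phi(1)/\sqrt\tau$. ∎

## Appendix D. Protocols without a tag

For an untagged protocol, call $p_{s,u}Q_{y|s,u}$ the *flow* $u\to y$ in group $s$. In an optimal protocol, the positive flows between distinct letters of one group contain no directed cycle. Otherwise we could subtract a small amount along the cycle and add it to the loops $u\to u$. This would preserve the law of $Y$ given $S$ and reduce the distortion.

*Proof of Lemma 4.* (a) Suppose that $Q^*$ uses $y$ but $Q^*_{y|s,y}=0$. By (1), group $s$ has a positive flow $u\to y$ with $u\ne y$. It also has a positive flow $y\to y'$ with $y'\ne y$. Reroute a small amount of these flows to $u\to y'$ and $y\to y$. This preserves the law of $Y$ given $S$, and by the triangle inequality it does not increase the distortion. That contradicts uniqueness.

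For fixed $p$, the private untagged protocols form a polytope that does not depend on $(\pi,d)$. Suppose two distinct vertices are optimal. Their average is optimal and so has no cycle of length two. Hence, in each group, both vertices use each pair $\{u,y\}$ in at most one direction, the same for both.

Their total flows on some pair $\{u,y\}$ with $u\ne y$ must therefore differ in some group. Equality of their distortions is then a nontrivial bilinear equation in $\pi$ and the numbers $d(u,y)=d(y,u)$. There are finitely many such equations, and each defines a null set.

(b) Let $u_1<u_2$ be the two smallest letters, and choose $s_1\ne s_2$ with $\pi_{s_2}\le\pi_{s_1}$. Define $p^\circ$ by giving $u_1$ probability $e^\varepsilon\xi_0$ in group $s_1$, probability $\xi_0$ in group $s_2$, and probability $e^{\varepsilon/2}\xi_0$ in all other groups. Spread the remaining mass uniformly. For small $\xi_0>0$, the protocol $Y=U$ satisfies (1) with equality for $(u_1,s_1,s_2)$ and strictly otherwise.

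Take $p$ near $p^\circ$ with $\xi:=p_{s_1,u_1}-e^\varepsilon p_{s_2,u_1}>0$. For a private protocol, let $a$ be the flow from $u_1$ to other letters in group $s_1$. Let $b$ be the flow from other letters to $u_1$ in group $s_2$. Then (1) implies $a+e^\varepsilon b\ge\xi$, so the distortion is at least

$$d(u_1,u_2)(\pi_{s_1}a+\pi_{s_2}b)\ge d(u_1,u_2)\,\pi_{s_2}e^{-\varepsilon}\xi.$$

Equality requires that the only flow between distinct letters is $e^{-\varepsilon}\xi$, from $u_2$ to $u_1$ in group $s_2$. For $p$ near $p^\circ$ this protocol is private and has positive diagonal. So $P$ is rigid. ∎

*Proof of Theorem 3.* (a) Users cycle through $x\in\mathcal X$ and report $\mathbf 1\{X=x\}$ by randomized response, encoded in two letters of $\mathcal U$. Hoeffding's inequality gives confidence boxes for $P$ of radius $C\sqrt{(\lambda+\log n)/n}$ after $n$ cycles. They are valid for all $n$ simultaneously with probability at least $1-\alpha/2$. Switch to $Y=U$ as soon as it is RLDP for the current box.

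If this has not happened after $\lceil\Phi(0)\rceil$ cycles, form a box $\mathcal F$ of radius $\delta=C(\lambda/T)^{1/3}$ at level $1-\alpha/2$. From then on use the $(\varepsilon,\mathcal F)$-RLDP protocol of least worst-case distortion, which is the problem RURP of [1]. This strategy is $\alpha$-safe.

If $P\in\mathcal F$, then all conditional distributions in $\mathcal F$ are within $C\delta$ of $p$. As in Lemma 3, mixing an optimal protocol with a uniform output, at weight $\min\{1,C\delta\}$, makes it $(\varepsilon,\mathcal F)$-RLDP. Distortion is Lipschitz in $P$, so each remaining user adds at most $C\delta$ to the regret. The total is at most $C\Phi(0)$, with $C$ depending on $P$ only through $\pi$.

At a flat $P$ the switch occurs within $O(\lambda)$ cycles, unless the cycling ends earlier. In the latter case $T=O(\lambda)$.

(b) We verify the hypotheses of Lemma 5 with $\tau=0$. Since $Q^*$ is the unique minimizer of a linear function on a polytope, every untagged $Q$ private at $p$ satisfies

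$$\|Q-Q^*\|\le C\Delta(Q).\tag{14}$$

Let $\mathcal Y^*$ be the set of outputs that $Q^*$ uses. By (13), $Q^*$ is not private throughout any neighbourhood of $p$. So there are $y\in\mathcal Y^*$ and $s_1\ne s_2$ for which the numbers $a_i=\mathbb P(Y=y\mid S=s_i)$ satisfy $a_1=e^\varepsilon a_2>0$. In particular $a_2<1$.

The matrix $G_s=(Q^*_{y'|s,u})_{y',u\in\mathcal Y^*}$ has column sums $1$ and a positive diagonal. Because the flows have no cycles, it is triangular in a suitable order, and hence invertible. Let $e_y$ be the unit vector at $y$, and define

$$h_{s_1,\cdot}=G_{s_1}^{-1}e_y,\qquad h_{s_2,\cdot}=-G_{s_2}^{-1}e_y,$$

with all other entries zero. The two blocks sum to $1$ and $-1$, and $\langle h,Q^*_{y'}\rangle=0$ for every $y'$. So (i) follows from (14).

Under $P+\delta h$ and $Q^*$, the probabilities $a_1$ and $a_2$ become

$$\frac{\pi_{s_1}a_1+\delta}{\pi_{s_1}+\delta}\ge a_1\qquad\text{and}\qquad\frac{\pi_{s_2}a_2-\delta}{\pi_{s_2}-\delta}\le a_2-\delta(1-a_2).$$

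Thus $Q^*$ violates (1) at $p^\delta$ by at least $e^\varepsilon(1-a_2)\delta$. Any untagged $Q$ that is private at $p^\delta$ must therefore satisfy $(1+e^\varepsilon)\|Q-Q^*\|\ge e^\varepsilon(1-a_2)\delta$. Together with (14) this gives (ii). ∎

*Proof of Corollary 1.* There are finitely many cells, so $\{p:\sigma(P)\le\xi\}$ has measure $O(\xi)$. Hence $\sigma^{-1/2}$ is integrable, and Theorem 2(a) gives the upper bound with tags. Theorem 3(a) gives the upper bound without tags.

The median regret of an $\alpha$-safe strategy is nonnegative, so for the lower bounds it suffices to consider a set of positive measure. With tags, Theorem 2(b) provides one. Without tags, apply Theorem 3(b) on the open set of Lemma 4(b). For some integer $n$, the points at which the constant exceeds $1/n$ have positive outer measure, and this set does not depend on $T$, $\alpha$ or the strategy. ∎
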